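\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mix}{mix}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\hr}{\widehat\rho}
\newcommand{\ha}{\widehat a}
\newcommand{\hlam}{\widehat\lambda}
\newcommand{\toP}{\xrightarrow{P}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{lemA}{Lemma A}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumptions}

\begin{document}

\begin{frontmatter}
\title{A short proof of consistency for Conditional Autoregressive Hilbertian predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
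A Conditional Autoregressive Hilbertian process is a time series of curves whose autoregression operator depends on an exogenous covariate. Cugliari (2013) introduced the model and stated the consistency of two classes of predictors, the projection class and the resolvent class.

We give one short proof for both classes. It consists of a variance computation and an operator identity, and uses no exponential inequality, eigenvector perturbation or spectral gap. It gives convergence in operator norm, which is stronger than the original conclusion.

Read literally, the original statements need three corrections. These concern a Yule--Walker relation, the mixing condition and, for the resolvent class, the dimension of the covariate. We justify each correction by a counterexample.
\end{abstract}

\begin{keyword}
Functional data \sep Forecasting \sep Exogenous covariate \sep Regularization
\MSC 62G08 \sep 62M10
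\end{keyword}
\end{frontmatter}

\section{Introduction}

Suppose that curves $Z_1,\dots,Z_n$ are observed in a Hilbert space $H$ and that the next one is to be forecast. In the Autoregressive Hilbertian (\textsc{arh}) model of Bosq \cite{bosq91,bosq00}, the forecast is a linear image $\rho Z_n$ of the last curve. The operator $\rho$ solves $\Delta=\rho\Gamma$, where $\Gamma$ and $\Delta$ are the covariance and cross covariance operators. As $\Gamma$ is compact, its inverse has to be regularized, either by projection \cite{bosq91} or through a resolvent \cite{mas00}.

Guillas \cite{guillas} let $\rho$ switch at random between two regimes. In the Conditional \textsc{arh} (\textsc{carh}) model of Cugliari \cite{cug}, it depends on a continuous covariate in $\R^d$. The main results of that paper, Theorems 3.9 and 3.10, state the consistency of the projection and resolvent predictors. The argument sketched there starts from an exponential inequality for mixing sequences, passes through five propositions on almost sure rates and a corollary on empirical eigenelements, and ends by referring to two separate proofs in \cite{bosq91} and \cite{mas00}.

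We know of no other proof for \textsc{carh} processes, but the case without covariate has been revisited often. The closest work is that of H\"ormann and Kidzi\'nski \cite{hk}. They prove consistency of the projection predictor with no condition on the eigenvalues. For convergence in operator norm they assume distinct eigenvalues and a Hilbert--Schmidt operator, and they perturb the eigenvectors. Caponera and Panaretos \cite{cp}, Mollenhauer, M\"ucke and Sullivan \cite{mms} and Zhao \cite{zhao} obtain rates for Tikhonov or more general spectral regularizations under source conditions. Mas and Roche \cite{mr} obtain minimax prediction rates under regularity assumptions.

Our proof never compares the regularized inverse of the empirical covariance with its population counterpart. It only shows that the residual of the regularization is small on $\Gamma$, and hence on every compact operator. The devices involved are not new. The error decomposition is standard in regularization theory \cite{ehn,bpr}, the density fact behind Lemma A appears in \cite[Remark 3.9]{mms}, and splitting covariances into near and far lags is usual in kernel estimation \cite{bosq98}. Our contribution is to show that they suffice for both predictors, and to correct the statements. Beyond the spectral theorem, we quote only Weyl's inequality and Davydov's covariance inequality. No result of \cite{cug} is used. In particular, its intermediate almost sure rates are neither needed nor reproved.

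Section \ref{sec:model} recalls the model and the estimators. Section \ref{sec:main} states the results and compares their hypotheses with those of \cite{cug}. Section \ref{sec:ex} contains the counterexamples, on which the consistency proof does not depend. \ref{app:op} gives two facts on operators, and \ref{app:proofs} gives the proofs.

\section{Conditional \textsc{arh} process}\label{sec:model}

\subsection{Preliminaries}

Let $H$ be a real separable Hilbert space of infinite dimension, such as $L^2[0,1]$, and put $(x\otimes y)z=\langle x,z\rangle y$. We write $\|\cdot\|$ for the norm of $H$ and for the operator norm, and $\|\cdot\|_{\mathcal K_2}$ for the Hilbert--Schmidt norm. For random elements $U$ and $W$, let
\[
\mix(U,W)=\sup_{A\in\sigma(U),\,B\in\sigma(W)}|\Prob(A\cap B)-\Prob(A)\Prob(B)| .
\]
The letter $C$ denotes a finite constant which may change from line to line.

\subsection{The model}

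A \textsc{carh} process is a strictly stationary sequence $(Z_k,V_k)_{k\in\Z}$ in $H\times\R^d$ such that, for some $a\in H$, the variables $X_k=Z_k-a$ satisfy
\begin{equation}\label{eq:model}
X_k=\rho_{V_k}X_{k-1}+\epsilon_k .
\end{equation}
Each $\rho_u$ is a compact operator, and $\|\rho_{V_k}\|\le M<1$ almost surely. The sequence $\epsilon$ is a white noise independent of $V$. Thus it is centered and square integrable, with constant covariance and $\E[\epsilon_j\otimes\epsilon_k]=0$ for $j\ne k$.

Iterating \eqref{eq:model} gives, with an empty product read as the identity,
\begin{equation}\label{eq:series}
\Big\|X_k-\sum_{j=0}^{m-1}\rho_{V_k}\cdots\rho_{V_{k-j+1}}\epsilon_{k-j}\Big\|\le M^m\|X_{k-m}\| .
\end{equation}
The corresponding series converges in $L^2$, and by stationarity its sum is $X_k$. It follows that $\E[X_k\mid V]=0$ and $\E[X_0\otimes\epsilon_1\mid V]=0$.

\subsection{Associated operators}

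Fix a point $v\in\R^d$ and a lag $\ell\in\{0,1\}$. For $u\in\R^d$ define
\[
\Gamma_u=\E[X_{1-\ell}\otimes X_{1-\ell}\mid V_1=u],\qquad
\Delta_u=\E[X_0\otimes X_1\mid V_1=u] .
\]
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma_v$. The framework of \cite{cug} includes, as its equation (5), the Yule--Walker relation
\begin{equation}\label{eq:yw}
\Delta_v=\rho_v\Gamma_v .
\end{equation}
The estimators of \cite{cug} correspond to $\ell=0$, and for this lag \eqref{eq:yw} does not follow from the model. For $\ell=1$ it does. Indeed $\E[X_0\otimes\epsilon_1\mid V]=0$ gives \eqref{eq:yw} for almost every value $v$ of the covariate, hence at each point of its support where the three operators are continuous. We treat both lags at once.

\subsection{Estimation of $a$, $\Gamma_v$, $\Delta_v$}

Given a kernel $K$, let $w_i(h)=K((V_i-v)/h)\big/\sum_{j=1}^nK((V_j-v)/h)$, with $0/0=0$. For bandwidths $h_a,h_\gamma,h_\delta$, put $\ha=\sum_{i=1}^nw_i(h_a)Z_i$ and
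\[
\hG=\sum_{i=1+\ell}^nw_i(h_\gamma)\,(Z_{i-\ell}-\ha)\otimes(Z_{i-\ell}-\ha),\qquad
\hD=\sum_{i=2}^nw_i(h_\delta)\,(Z_{i-1}-\ha)\otimes(Z_i-\ha).
\]

\subsection{Estimation of $\rho_v$}

Let $\hlam_1\ge\hlam_2\ge\cdots$ be the eigenvalues of $\hG$, with orthonormal eigenvectors $\widehat e_j$. The \emph{projection estimator} of the adjoint $\rho_v^*$ is
\begin{equation}\label{eq:proj}
\hr^{\,*}=B\hD^*P,\qquad B=\sum_{j\le k_n,\ \hlam_j>0}\hlam_j^{-1}\,\widehat e_j\otimes\widehat e_j,\qquad P=B\hG .
\end{equation}
Here $P$ is an orthogonal projection and $B$ inverts $P\hG P$ on its range. For a fixed integer $p\ge0$ and $\alpha_n>0$, the \emph{resolvent estimator} is
\begin{equation}\label{eq:res}
\hr^{\,*}=B\hD^*,\qquad B=b(\hG),\qquad b(x)=\frac{x^p}{(x+\alpha_n)^{p+1}} .
\end{equation}
These are the estimators (11) and (12) of \cite{cug}.

\section{Main results}\label{sec:main}

\subsection{Convergence of $\ha$, $\hG$ and $\hD$}

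Put $r_n=(\ln n/n)^{2/(d+4)}$.

\begin{assumption}\label{ass}\
\begin{description}
\item[i.] $\|Z_0\|\le C$ almost surely.
\item[ii.] $K$ is a bounded symmetric density with a finite second moment. The three bandwidths are of exact order $(\ln n/n)^{1/(d+4)}$.
\item[iii.] $V_1$ has a density $f$ with $f(v)>0$. Each of the maps $g(u)=f(u)$, $f(u)\Gamma_u$, $f(u)\Delta_u$ satisfies
\[
|g(v+u)+g(v-u)-2g(v)|\le C|u|^2,\qquad u\in\R^d,
\]
where operators are measured in Hilbert--Schmidt norm.
\item[iv.] For some $q<1$, one of the following holds for all $k\ge1$:
\begin{enumerate}
\item[(a)] $\mix(W_0,W_k)\le Cq^k$, where $W_k=(Z_{k-1},Z_k,V_k)$;
\item[(b)] $\mix\big((V_j)_{j\le0},(V_j)_{j\ge k}\big)\le Cq^k$, and the noise is i.i.d.
\end{enumerate}
\end{description}
\end{assumption}

Conditions \textbf{i}--\textbf{iii} follow from Assumptions 3.1 of \cite{cug} and the bandwidths prescribed there. For \textbf{iii}, that paper bounds the second derivatives of $f$ and of a function $g$, which it redefines for each estimated moment in its Sections 2.4.2 and 2.4.3. Taylor's formula and integration over $[0,1]^2$ then give our inequality. Condition \textbf{iv} is discussed after Corollary \ref{cor}.

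\begin{prop}\label{prop}
Under Assumptions \ref{ass},
\[
\|\ha-a\|+\|\hG-\Gamma_v\|_{\mathcal K_2}+\|\hD-\Delta_v\|_{\mathcal K_2}=O_P(r_n).
\]
\end{prop}

\subsection{Convergence of the predictors}

Set $\tau_n=\lambda_{k_n}$ for the projection estimator and $\tau_n=\alpha_n$ for the resolvent estimator.

\begin{thm}\label{thm}
Suppose that Assumptions \ref{ass} hold, that $\Gamma_v$ is one-to-one, and that $\tau_n\to0$ and $r_n/\tau_n\to0$. If \eqref{eq:yw} holds, then $\|\hr^{\,*}-\rho_v^*\|\toP0$, and in particular
\begin{equation}\label{eq:pred}
\|\hr^{\,*}(Z_{n+1})-\rho_v^*(Z_{n+1})\|\toP0 .
\end{equation}
Conversely, \eqref{eq:pred} implies \eqref{eq:yw}.
\end{thm}

Convergence in operator norm passes to adjoints, so it also gives $\|\hr(Z_n)-\rho_v(Z_n)\|\toP0$. Theorems 3.9 and 3.10 of \cite{cug} correspond to the two special cases below. In the second of these theorems $\alpha_n$ is written $b_n$.

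\begin{cor}\label{cor}
Suppose that Assumptions \ref{ass} and \eqref{eq:yw} hold and that $\Gamma_v$ is one-to-one. Then \eqref{eq:pred} holds
\begin{enumerate}
\item for the projection estimator, if $\lambda_k=c_0c_1^k$ with $c_0>0$ and $0<c_1<1$, $k_n\to\infty$ and $k_n=o(\ln n)$;
\item for the resolvent estimator, if $\alpha_n\to0$, $\alpha_n^{p+2}\sqrt n\to\infty$ and $d<4p+4$.
\end{enumerate}
\end{cor}

The conditions of \cite{cug} on joint densities, on the rank of $\hG$ and on spectral gaps are not needed. In the other direction, our statement departs from a literal reading of \cite{cug} at three points. At each of them the literal statement is false.

\begin{enumerate}
\item Relation \eqref{eq:yw} is asserted in \cite{cug}, whereas we list it as a hypothesis. By Theorem \ref{thm} it is necessary, and it can fail when $\ell=0$ (Section \ref{ex:yw}). Taking $\ell=1$ repairs the estimator.
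\item The mixing assumption of \cite{cug} is worded with pairwise coefficients, for $Z$ and for $V$ separately. This is insufficient (Section \ref{ex:mix}). The proofs there apply a mixing inequality to functions of $W_k$, and \textbf{iv}(a) is the pairwise form of what they use. Alternative \textbf{iv}(b) shows that with a strong white noise, geometric strong mixing of $V$ alone is enough. We make no claim for a merely uncorrelated noise without joint mixing.
\item Theorem 3.10 of \cite{cug} does not restrict $d$. It fails for every $d\ge4p+4$ (Section \ref{ex:res}), so part 2 of the corollary covers exactly the pairs $(d,p)$ for which it is true. Our condition $r_n/\alpha_n\to0$ works in all dimensions.
\end{enumerate}

\section{Counterexamples}\label{sec:ex}

All three examples use $\ell=0$, $a=0$, the Gaussian kernel, and the cosine basis $e_1\equiv1,e_2,\dots$ of $L^2[0,1]$. Let $\epsilon_k=\sum_j\sigma_j\xi_{kj}e_j$, where the $\xi_{kj}$ are i.i.d.\ uniform with mean $0$ and variance $1$. Take $\sigma_j^2=2^{-j}$ for $j\ne2,3$, and put $\Sigma=\sum_j\sigma_j^2e_j\otimes e_j$. For a unit vector $y\perp e_1,e_3$ with summable coefficients and a function $\varphi:\R^d\to[0,\frac12]$, set
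\[
\rho_u=\varphi(u)S,\qquad S=e_1\otimes y+y\otimes e_3 .
\]
Then $\|S\|=1$ and $S^3=0$, so that
\[
Z_k=\epsilon_k+\varphi(V_k)S\epsilon_{k-1}+\varphi(V_k)\varphi(V_{k-1})S^2\epsilon_{k-2}.
\]
These curves are continuous and uniformly bounded, and $\E[Z_0(t)^2\mid V]\ge\frac12$. In each example the $\varphi(V_k)$ are i.i.d., so $Z$ is $2$-dependent. With $m(u)=\E[\varphi(V_0)^2\mid V_1=u]$ and $S^2\Sigma S^*=\frac12\,y\otimes e_3$, we find
\begin{equation}\label{eq:exops}
\begin{aligned}
\Gamma_u&=\Sigma+\varphi(u)^2\big(S\Sigma S^*+m(u)S^2\Sigma S^{*2}\big),\\
\Delta_u&=\varphi(u)\big(S\Sigma+\tfrac12m(u)\,y\otimes e_3\big),
\end{aligned}
\end{equation}
and therefore
\begin{equation}\label{eq:defect}
\Delta_v-\rho_v\Gamma_v=\tfrac12\varphi(v)\big(m(v)-\varphi(v)^2\big)\,y\otimes e_3 .
\end{equation}
In each example, \eqref{eq:exops} shows that $f$ and the kernels of $f(u)\Gamma_u$ and $f(u)\Delta_u$ have uniformly bounded second derivatives in $u$, as \cite{cug} requires.

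In the first two examples we take $d=1$, $y=e_2$ and
\[
\sigma_2^2=\tfrac14-\tfrac12\varphi(v)^2,\qquad
\sigma_3^2=\tfrac18-\varphi(v)^2\big(\sigma_2^2+\tfrac12m(v)\big)\ge\tfrac1{32},
\]
which makes $\lambda_j=2^{-j}$ for all $j$. The observed curves are almost surely linearly independent, so $\hG$ has rank at least $n-1$. Thus the spectral and rank conditions of \cite{cug} hold as well.

\subsection{The Yule--Walker relation}\label{ex:yw}

Let the $V_k$ be i.i.d.\ standard normal, $v=0$ and $\varphi(u)=\frac12e^{-u^2}$. Then $m(v)<\frac14=\varphi(v)^2$, so \eqref{eq:defect} is not zero. By the converse part of Theorem \ref{thm}, both predictors are inconsistent for all the tunings in Corollary \ref{cor}.

\subsection{Separate pairwise mixing}\label{ex:mix}

Take independent variables $\theta$, $A_k$, $U_k$, where $\theta$ is a fair random sign, $A_k$ is uniform on $\{-1,0,1\}$, and the $U_k$ have a common smooth density, supported in $[-\frac14,\frac14]$ and positive at $0$. Put
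\[
V_k=3A_k+\theta A_{k-1}+U_k,\qquad v=1 .
\]
Since $V_k$ determines $A_k$, we can choose $\varphi$ so that $\varphi(V_k)^2=(1+A_k)/8$.

Given $\theta$, the sequence $V$ is $1$-dependent, and its marginal law does not depend on $\theta$. Hence $V_0$ and $V_k$ are independent for $k\ge2$, and the mixing and joint density conditions of \cite{cug} hold as worded. The value $V_1=1$ means that $A_1=0$ and $A_0=\theta$. So $m(v)=\frac18=\varphi(v)^2$, and \eqref{eq:yw} holds too.

Conditionally on $\theta$, however, we have a \textsc{carh} process satisfying Assumptions \ref{ass} with $m(v)=(1+\theta)/8\ne\varphi(v)^2$. Its covariance operator is one-to-one, with $\lambda_j=2^{-j}$ for large $j$. By \eqref{eq:defect} and Theorem \ref{thm}, \eqref{eq:pred} fails given $\theta$ for the tunings in Corollary \ref{cor}. It therefore fails unconditionally.

\subsection{The resolvent class for $d\ge4p+4$}\label{ex:res}

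Let the $V_k$ be i.i.d.\ $N(0,I_d)$, $v=0$, $\varphi(u)=\frac12(1-e^{-|u|^2})$ and $\sigma_j^2=2^{-j}$ for all $j$. Then $m>0$ is constant, $\Gamma_v=\Sigma$ and $\rho_v=\Delta_v=0$, so \eqref{eq:yw} holds. Take all bandwidths equal to $h=\sqrt{r_n}$, and
\[
\alpha_n=\frac{r_n}{\ln\ln n},\qquad y=\sqrt3\sum_{i\ge1}2^{-i}e_{j_i},\qquad j_i=2^{4^i}.
\]
Since $d\ge4p+4$, we have $\alpha_n^{p+2}\sqrt n\to\infty$.

The sequence $(W_k)$ is $3$-dependent. The kernel averages in the proof of Proposition \ref{prop} therefore deviate from their means by $O_P(s_n)$, where $s_n=(nh^d)^{-1/2}=r_n/\sqrt{\ln n}$. Up to this error, $\hG$ and $\hD$ are the averages of \eqref{eq:exops} under the density proportional to $K(u/h)f(u)$, which is that of $N(0,h^2(1+h^2)^{-1}I_d)$. Under this law $\varphi$ has mean $\bar\varphi_n\sim dr_n/2$, and $\varphi^2$ has mean $O(r_n^2)$. Thus
\[
\hG=\Sigma+O_P(s_n),\qquad
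\hD^*=\bar\varphi_n\big(\Sigma S^*+\tfrac m2\,e_3\otimes y\big)+O_P(s_n).
\]
Writing $b(x)=(1-\alpha_n(x+\alpha_n)^{-1})^p(x+\alpha_n)^{-1}$ and using the resolvent identity gives
\[
\|b(\hG)-b(\Sigma)\|\le(p+1)\alpha_n^{-2}\|\hG-\Sigma\| .
\]
Also $\|b(\hG)\|\le1/\alpha_n$ and $\|b(\Sigma)\Sigma\|\le1$. As $s_n/\alpha_n$ and $s_nr_n/\alpha_n^2$ tend to $0$, we obtain
\[
\hr^{\,*}(Z_{n+1})=\tfrac m2\,\langle e_3,Z_{n+1}\rangle\,\bar\varphi_n\,b(\Sigma)y+o_P(1).
\]
Because $\alpha_{n+1}/\alpha_n\to1$, there are integers $n_i$ with $\alpha_{n_i}\sim2^{-j_i}$, and then $\ln\ln n_i\sim4^i\ln2$. Along $n=n_i$,
\[
\bar\varphi_n\|b(\Sigma)y\|\ge\bar\varphi_n\,b(2^{-j_i})\,2^{-i}\asymp2^{-i}\ln\ln n_i\to\infty .
\]
The variable $\langle e_3,Z_{n+1}\rangle$ has a fixed law with positive variance, so \eqref{eq:pred} fails.

\appendix

\section{Linear operators in Hilbert spaces}\label{app:op}

Weyl's inequality, a consequence of the min--max formula, says that the $k$-th largest eigenvalues of two positive compact operators $G$ and $G'$ differ by at most $\|G-G'\|$. The other fact we need is the following.

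\begin{lemA}
Let $\Gamma$ be bounded, self-adjoint and one-to-one. Let $R_n$ be random operators with $\|R_n\|\le1$ and $\|R_n\Gamma\|\toP0$. Then $\|R_nT\|\toP0$ for every compact operator $T$.
\end{lemA}

\begin{proof}
Let $\eta>0$. Approximate $T$ by a finite sum $\sum_jx_j\otimes y_j$, and each $y_j$ by a vector $\Gamma z_j$, which is possible because $\Gamma$ has dense range. This gives $A=\sum_jx_j\otimes z_j$ with $\|T-\Gamma A\|\le\eta$. Then $\|R_nT\|\le\eta+\|R_n\Gamma\|\,\|A\|=\eta+o_P(1)$.
\end{proof}

\section{Proofs}\label{app:proofs}

Davydov's inequality \cite{dav} states that $|\Cov(\xi,\zeta)|\le C\mix(\xi,\zeta)^{1/2}\|\xi\|_{L^4}\|\zeta\|_{L^4}$ for real variables, with $C$ universal. For bounded variables in a separable Hilbert space it implies
\begin{equation}\label{eq:cov}
|\E\langle U-\E U,W-\E W\rangle|\le C\mix(U,W)^{1/2}\|U\|_{L^\infty}\|W\|_{L^\infty},
\end{equation}
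a weak form of an inequality of Dehling and Philipp \cite{dp}. Indeed, in $\R^N$ the expectation on the left is the average of $\Cov(\langle s,U\rangle,\langle s,W\rangle)$ over $s\in\{-1,1\}^N$, and the average of $\langle s,x\rangle^4$ is at most $3|x|^4$. Davydov's and H\"older's inequalities give \eqref{eq:cov} with a constant free of $N$, and we let $N\to\infty$.

\subsection*{Proof of Proposition \ref{prop}}

Let $Y_i$ be one of $1$, $X_i$, $X_{i-\ell}\otimes X_{i-\ell}$ and $X_{i-1}\otimes X_i$. It is a bounded variable in one of the Hilbert spaces $\R$, $H$, $\mathcal K_2$, whose norm we write $|\cdot|$. For any of the three bandwidths $h$, put
\[
g(u)=f(u)\E[Y_1\mid V_1=u],\qquad T_i=h^{-d}K\Big(\frac{V_i-v}h\Big)Y_i,\qquad \widehat g=\frac1n\sum_{i=1}^nT_i .
\]
The map $g$ is either zero or one of those in \textbf{iii}.

\emph{Bias.} By the symmetry of $K$,
\[
\E\widehat g-g(v)=\frac12\int K(u)\big[g(v+hu)+g(v-hu)-2g(v)\big]\,du=O(h^2)=O(r_n).
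\]

\emph{Variance.} Let $c_k=\E\langle T_0-\E T_0,T_k-\E T_k\rangle$. We claim that, for some $q_1<1$,
\begin{equation}\label{eq:ck}
|c_k|\le C\min\big(h^{-d},\,h^{-2d}q_1^k\big).
\end{equation}
We have $|T_0|\le Ch^{-d}$, and $\E|T_0|\le C$ by the bias formula for $Y_i=1$. So $|c_k|\le\E|T_0|^2\le Ch^{-d}$. Under \textbf{iv}(a), the second bound is \eqref{eq:cov}.

Under \textbf{iv}(b), replace $X_k$ and $X_{k-1}$ in $T_k$ by the sums in \eqref{eq:series} with $m=\lfloor k/2\rfloor$. This changes $c_k$ by at most $Ch^{-2d}M^m$. The new variable is a function of $(V_j,\epsilon_j)_{j\ge k/2}$, while $T_0$ is a function of $(V_j,\epsilon_j)_{j\le0}$. Conditioning on $\epsilon$, which is i.i.d.\ and independent of $V$, shows that these two families have mixing coefficient at most $Cq^{k/2}$. So \eqref{eq:cov} gives \eqref{eq:ck} again.

Use the first bound in \eqref{eq:ck} for the $O(\ln n)$ lags with $q_1^k>h^d$, and the second for the others. This gives
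\[
\E|\widehat g-\E\widehat g|^2\le\frac2n\sum_{k\ge0}|c_k|\le\frac{C\ln n}{nh^d}=O(r_n^2).
\]

\emph{Conclusion.} Thus $\widehat g=g(v)+O_P(r_n)$. Dividing by the same relation for $Y_i=1$, and using $f(v)>0$, we get
\[
\sum_{i=1}^nw_i(h)Y_i=g(v)/f(v)+O_P(r_n).
\]
The case $Y_i=X_i$ gives $\ha-a=O_P(r_n)$. The other two cases give the claims for $\hG$ and $\hD$. Indeed, centering the bounded curves at $\ha$ instead of $a$ costs $O(\|\ha-a\|)$, and omitting the term $i=1$ costs $O_P(1/(nh^d))=o_P(r_n)$. \qed

\subsection*{Proof of Theorem \ref{thm}}

Drop the index $v$ and put $R=I-B\hG$. Both estimators satisfy
\begin{equation}\label{eq:three}
\|R\|\le1,\qquad\|B\|=O_P(1/\tau_n),\qquad\|R\hG\|=O_P(\tau_n).
\end{equation}
For \eqref{eq:proj}, Weyl's inequality and Proposition \ref{prop} give $\hlam_{k_n}/\tau_n\toP1$. Moreover $R=I-P$, $\|B\|\le1/\hlam_{k_n}$ and $\|R\hG\|\le\hlam_{k_n}$. For \eqref{eq:res}, we have $0\le b(x)\le1/\alpha_n$ for $x\ge0$, and Bernoulli's inequality gives
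\[
0\le1-xb(x)=1-\Big(1-\frac{\alpha_n}{x+\alpha_n}\Big)^{p+1}\le\min\Big(1,\frac{(p+1)\alpha_n}{x+\alpha_n}\Big).
\]

By \eqref{eq:three}, $\|R\Gamma\|\le\|R\hG\|+\|\hG-\Gamma\|\toP0$. Lemma A then yields
\begin{equation}\label{eq:RT}
\|RT\|\toP0\qquad\text{for every compact }T.
\end{equation}
Now use the identity
\[
B\hD^*-\rho^*=B(\hD^*-\hG\rho^*)-R\rho^* .
\]
By \eqref{eq:yw}, the bracket equals $(\hD-\Delta)^*-(\hG-\Gamma)\rho^*$, which is $O_P(r_n)$. So the first term is $O_P(r_n/\tau_n)$, and the second is $o_P(1)$ by \eqref{eq:RT}. This settles the resolvent estimator. For the projection estimator,
\[
\hr^{\,*}-\rho^*=(B\hD^*-\rho^*)P-(R\rho)^*,
\]
and \eqref{eq:RT} applies once more. Since $Z_{n+1}$ is bounded, \eqref{eq:pred} follows.

\emph{Converse.} Let $D=\Delta^*-\Gamma\rho^*$. The operator $\hG\hr^{\,*}$ equals $(I-R)\hD^*$ or $(I-R)\hD^*(I-R)$. As \eqref{eq:RT} was proved without \eqref{eq:yw}, we may apply it to $\Delta^*$ and $\Delta$, and we get $\hG(\hr^{\,*}-\rho^*)\toP D$ in operator norm. Hence \eqref{eq:pred} implies $DZ_{n+1}\toP0$. By stationarity $DZ_i=0$ almost surely for every $i$. So $D\hG=0$, and in the limit $D\Gamma=0$. Since $\Gamma$ has dense range, $D=0$. \qed

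\subsection*{Proof of Corollary \ref{cor}}

In case 1, $\tau_n\to0$ and $\tau_n=n^{-o(1)}$, so $r_n/\tau_n\to0$. In case 2, $n^{1/(2p+4)}\alpha_n\to\infty$, while $n^{1/(2p+4)}r_n\to0$ because $d<4p+4$. Theorem \ref{thm} applies in both cases. \qed

\end{document}
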